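# Union Counting over Sliding Windows in Constant Time per Item and Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $t\ge2$ parties observes a bit stream. A Referee must estimate, with relative error $\varepsilon$ and failure probability $\delta$, the number of 1's in a sliding window of size at most $N$ on the positionwise union of the streams. The randomized waves of Gibbons and Tirthapura do this with $O(k\log^2N)$ bits per party and $O(\log(1/\delta))$ expected time per item, where $k=\lceil\log(1/\delta)\rceil/\varepsilon^2$. Let

$$S^*=k\,\log(\min\{t,k\})\,\log N+\min\{t/\varepsilon,\sqrt{tk},k\}\,\log^2N .$$

For $\varepsilon\le1/2$, $\delta\le1/3$ and $k\le N$, we prove the following.

1. There is a scheme that uses $O(S^*)$ bits per party, random bits included. It processes each item in $O(1)$ *worst case* time on a word RAM with constant time finite field arithmetic.
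2. If also $\varepsilon\le1/512$ and $k\le N^{1/4}$, every scheme needs $\Omega(S^*)$ bits, even on average over the parties. In this range our scheme is therefore optimal in both workspace and per-item time.
3. The same two space bounds, under the same conditions, hold for counting distinct values from $[0..R]$ when $N\le R\le N^{O(1)}$. We make no constant time claim for this problem.

The algorithms use a synopsis that we call a *tiered wave*.

## 1. Introduction

A network monitor or a data warehouse often receives its data at several sites, and only recent data is of interest. Gibbons and Tirthapura [10] studied this combination of distributed streams and sliding windows. For counting 1's on a single stream, they gave an algorithm that is optimal in both space and worst case time. For the union of several streams, they showed that randomization is necessary and gave a randomized algorithm with polylogarithmic space. That algorithm came without a matching lower bound, and its time per item grows as the failure probability shrinks.

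This paper gives an algorithm for the union that is optimal in both respects, over the parameter range stated above.

### 1.1. *Distributed Streams Computations*

We use the model of [9], [10]. There are $t\ge2$ parties, each reading its own stream once. They do not communicate until a query arrives, at which point all have read the same number of items. The query names a window size $n\le N$. Each party sends one message to a Referee, who produces the estimate. Random bits are *stored coins*: they may be shared in advance, but a party is charged for those it keeps. The streams and the query do not depend on the coins.

**Definition 1.** In *Union Counting*, the streams consist of bits, and $x$ is the number of positions among the last $n$ at which some stream has a 1. An $(\varepsilon,\delta)$-*approximation scheme* returns, for each query, an estimate $\hat x$ with $\Pr\{|\hat x-x|>\varepsilon x\}\le\delta$.

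Logarithms are to base 2. Throughout, $\varepsilon\le1/2$, $\delta\le1/3$, and

$$L=\lceil\log(1/\delta)\rceil,\qquad k=L/\varepsilon^2\le N,\qquad u=\min\{t,k\},\qquad m=\min\{t/\varepsilon,\sqrt{tk},k\}.$$

Thus $S^*=k\log u\log N+m\log^2N$. We have $m=t/\varepsilon$ for $t\le L$, $m=\sqrt{tk}$ for $L\le t\le k$, and $m=k$ for $t\ge k$.

Time is measured on a RAM with $\Theta(\log N)$-bit words. As in [10], we count a finite field operation, or finding the least significant 1-bit of a word, as one step.

### 1.2. *Algorithms for a Sliding Window on the Union*

A randomized wave stores $\Theta(k)$ full positions at each of $\Theta(\log N)$ sampling levels. A tiered wave gives most samples only a coarse age of $O(\log t)$ bits. Successively smaller subsets, the *tiers*, receive finer ages. Each tier estimates the error made by the preceding one.

If each party keeps $m$ checkpoints per level, the items whose membership in the window is in doubt form about a $t/m$ fraction of the union. About $kt/m$ samples with full positions suffice to account for them. Balancing these two costs gives $m=\sqrt{tk}$.

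For constant time, we cut the stream into chunks whose length equals the number of independent instances. Each instance samples at most one position per chunk, so a single instance is served at each step. The bias this introduces is negligible.

### 1.3. *Summary of Contributions*

1. We give a Union Counting scheme with $O(S^*)$ bits per party and $O(1)$ worst case time per item (Theorem 1). Its query time is $O(t(k\log(t/\varepsilon)+\log\log N))$, which can exceed that of [10] by a factor $O(\log(t/\varepsilon))$.
2. We prove an $\Omega(S^*)$ lower bound for $\varepsilon\le1/512$ and $k\le N^{1/4}$ (Theorem 2).
3. We extend both space bounds to distinct values when $N\le R\le N^{O(1)}$ (Theorem 3).

For example, with $t$ and $\delta$ constant and $\varepsilon=1/\log N$, the space falls from $\Theta(\log^4N)$ to $\Theta(\log^3N)$ bits. For $t\ge k$, in the range of Theorem 2, the space bound of [10] turns out to be optimal, and the gain is in time alone.

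Section 2 discusses earlier work. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 the extension to distinct values.

## 2. Background and Related Work

Theorem 5 of [10] is the result we improve. It extends the coordinated sampling of [9] to sliding windows. Theorem 6 of [10] treats distinct values with $O(k\log N\log R)$ bits. We know of no smaller published space bound for either problem on distributed streams. Later synopses handle asynchronous arrivals [6] and frequency queries [17]. Xu [21] reduces the average processing time of Union Counting, without windows, by skipping to the sampled positions.

More is known for a single stream. Datar et al. [7] showed that counting 1's takes $\Theta(\varepsilon^{-1}\log^2(\varepsilon N))$ bits. The closest work to ours is by Braverman et al. [3]. For distinct values on one stream, with constant $\delta$, they use

$$O(\varepsilon^{-2}\log N\log(1/\varepsilon)\log\log N+\varepsilon^{-1}\log^2N)$$

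bits, and they prove a lower bound of $\Omega(\varepsilon^{-2}\log N+\varepsilon^{-1}\log^2N)$. We borrow their idea of storing, in each cell of a hash table, the index of a checkpoint instead of a position. Without windows, optimal space bounds for distinct values appear in [14], [1], [15], the last with mergeable states.

Several other ingredients are known. Estimating a count from occupied cells goes back to [8], [18]. Telescoping corrections with shrinking samples are the idea behind multilevel Monte Carlo [11] and the difference estimators of Woodruff and Zhou [20]. Our checkpoints form a deterministic wave [10]. Those of Section 5 are merged in the manner of smooth histograms [4]. We also use the following result.

**Fact 1** (Christiani and Pagh [5, Theorem 1]). *Let $\mathbb F$ be a finite field with constant time arithmetic, and let $w\le|\mathbb F|/\operatorname{polylog}|\mathbb F|$. There is an explicit generator that emits at least $|\mathbb F|$ uniform, $w$-wise independent elements of $\mathbb F$, each in $O(1)$ time. Its seed length and space (in field elements) and its initialization time are $w\operatorname{polylog}w$.*

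A cost of $\sqrt t/\varepsilon$ is familiar from the communication needed to track a distributed count [12], [19]. Our first hard distribution combines the gap majority problem behind such bounds with augmented indexing [16] and geometrically growing blocks [7], [3]. The factor $\varepsilon^{-2}\log(1/\delta)$ in one-way lower bounds is due to Jayram and Woodruff [13]. Our lower bound proofs do not rely on these results.

## 3. Tiered Waves

We first analyze an estimator for the size of a set, given approximations to that set. We then show how the parties maintain what the estimator needs. No constants have been optimized.

### 3.1. *The Basic Estimator*

Let $r$ be the least power of 2 that is at least $10L$. We run $r$ independent instances. Let $b_0$ be the least power of 2 that is at least $2^{26}/\varepsilon^2$, so that $rb_0=O(k)$.

*Tiers.* The tiers are numbered $0,\dots,J$. Tiers $0,\dots,I$ are *rounded*, and tier $I+1$, if present, is *exact*. Tier $i$ has width $b_i$.

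- If $t<k$, let $I=\lceil\log(m/t)\rceil$ and $b_i=\lceil b_02^{-i/2}\rceil$ for $1\le i\le I$. If $t\le L$, let $J=I$. Otherwise let $J=I+1$ and $b_J=b_02^{-I}$.
- If $t\ge k$, let $I=-1$ and $J=0$. The only tier is then exact.

The widths are nonincreasing, $\sum_ib_i=O(b_0)$, and $2^J\le4/\varepsilon$. If there is no exact tier, then $2^{-J}\le\varepsilon$.

*Balls and cells.* There are levels $\ell_0,\dots,d$, where $2^{\ell_0}\ge2rb_0$. A *cell* is a pair $(\ell,c)$ of a level and a column $0\le c<b_0$. The ground set is divided into *chunks* of a common size, either $r$ or 1.

For each chunk, an instance draws one *ball*. The ball is either void or a triple $(v,\ell,c)$ with $v$ in the chunk, and each such triple has probability exactly $2^{-\ell}$. These probabilities sum to at most $2rb_02^{-\ell_0}\le1$. A ball is decoded from $2d$ uniform bits in constant time: some bits give $v$ and $c$, and the number of trailing zeros of the rest gives $\ell$. The balls of an instance are $w$-wise independent, where

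$$w=\lceil\log(8(J+1)^2b_0)\rceil=O(\log(1/\varepsilon)).$$

Let $\chi_{\ell,c}(A)=1$ if some ball is $(v,\ell,c)$ with $v\in A$, and let it be 0 otherwise.

*The estimate.* Given approximations $V_{\ell,i}$ to a set $V$, define

$$F_\ell=\frac1{b_0}\sum_{c<b_0}\chi_{\ell,c}(V_{\ell,0}),\qquad Y_\ell=F_\ell+\sum_{i=1}^J\frac1{b_i}\sum_{c<b_i}\bigl(\chi_{\ell,c}(V_{\ell,i})-\chi_{\ell,c}(V_{\ell,i-1})\bigr).$$

The instance takes the largest level $\hat\ell$ with $F_{\hat\ell}\ge1/24$ and outputs

$$\hat x=-2^{\hat\ell}\ln(1-Y_{\hat\ell}).\tag{1}$$

It outputs 0 if this is undefined.

Limited independence is handled by a standard inclusion–exclusion argument.

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be finitely many $w$-wise independent variables, with values in a finite set containing a symbol $\bot$. Suppose $\sum_a\Pr\{Z_a\ne\bot\}\le\mu$ and $w\ge\max\{1,11\mu\}$. Then their joint law is within total variation distance $2^{-w}$ of the product of their marginals.*

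*Proof.* Consider an outcome $z$ with $s<w$ entries other than $\bot$. Let $p_z$ be the probability of agreeing with $z$ on those entries. It is the same under both laws.

Apply inclusion–exclusion to the event that, in addition, all other entries are $\bot$. Under either law, the probability of $z$ lies between the partial sums of orders $w-s-1$ and $w-s$. These sums are the same under both laws, and they differ by at most $p_z\mu^{w-s}/(w-s)!$.

For fixed $s$, the $p_z$ sum to at most $\mu^s/s!$. Each law gives mass at most $\mu^w/w!$ to outcomes with $w$ or more entries other than $\bot$. The distance is therefore at most

$$\sum_{s=0}^w\frac{\mu^w}{s!\,(w-s)!}=\frac{(2\mu)^w}{w!}\le\Bigl(\frac{2e\mu}{w}\Bigr)^w\le2^{-w}.\qquad\square$$

**Lemma 2.** *Let $x=|V|\ge2^{\ell_0}$. Define $\ell^*$ by $8x\le2^{\ell^*}<16x$, and suppose $\ell^*+2\le d$. Let the sets $V_{\ell,i}\subseteq V$ be fixed before the balls are drawn. Suppose that for $\ell^*\le\ell\le\ell^*+2$ and $0\le i\le J$,*

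$$|V\setminus V_{\ell,i}|\le2^{\ell-i}/256\qquad\text{and}\qquad|V\setminus V_{\ell,J}|\le\varepsilon2^\ell/256.\tag{2}$$

*Then $|\hat x-x|\le3\varepsilon x/4$ with probability at least $3/4$.*

*Proof.* Fix one of the three levels $\ell$ and put $q=2^{-\ell}$, so that $qx\le1/8$. Assume for now that the balls are fully independent.

First we compute the means. If $A\subseteq V$ has $x_a$ elements in chunk $a$, then $\mathbf E\chi_{\ell,c}(A)=1-\prod_a(1-qx_a)$. Since $x_a\le r$,

$$0\le\mathbf E\chi_{\ell,c}(A)-(1-e^{-q|A|})\le\tfrac12\sum_aq^2x_a^2\le qr\le1/b_0.\tag{3}$$

The expectations in $Y_\ell$ telescope. Hence $\mathbf EY_\ell$ is within $1/b_0$ of $1-e^{-q|V_{\ell,J}|}$.

Next we bound the variances. For $A\subseteq B\subseteq V$ and $b\le b_0$, let $D=\sum_{c<b}(\chi_{\ell,c}(B)-\chi_{\ell,c}(A))$. Making one ball void changes $D$ by at most 1, and it can do so in only two ways:

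- The ball comes from $B\setminus A$ and lies in one of the $b$ cells.
- The ball comes from $A$ and shares one of these cells with another ball from $B\setminus A$.

The expected numbers of such balls are at most $bq|B\setminus A|$ and $bq^2|A|\,|B\setminus A|$, respectively. The Efron–Stein inequality [2, Theorem 3.1] gives

$$\operatorname{Var}(D/b)\le2q|B\setminus A|/b.$$

With $A=\emptyset$, this shows that $F_\ell$ has standard deviation at most $\frac12b_0^{-1/2}$. The term of tier $i\ge1$ is the difference of two such averages, for the pairs $(V_{\ell,i-1},V)$ and $(V_{\ell,i},V)$. By (2), its standard deviation is at most $\frac14\sqrt{2^{-i}/b_i}$. Adding up, $Y_\ell$ has standard deviation at most

$$\Bigl(\frac12+\frac14\sum_{i\ge1}2^{-i/4}+\frac14\Bigr)b_0^{-1/2}\le3b_0^{-1/2}.$$

Now return to $w$-wise independence. The deviation of $Y_\ell$ from its mean under full independence has the form $\sum_c\psi_c$. Here $\psi_c$ depends only on the balls from $V$ in cell $(\ell,c)$, and $\sum_c\max|\psi_c|\le2(J+1)$. The same holds for $F_\ell$.

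For each pair of columns, apply Lemma 1 with $\mu=1/4$, replacing a ball by $\bot$ unless it comes from $V$ and lies in one of the two cells. The second moment of $\sum_c\psi_c$ changes by at most $8(J+1)^22^{-w}\le1/b_0$. It is therefore at most $10/b_0$.

Let $G$ be the number of balls from $V$ at levels $\ell^*+3$ and above, divided by $b_0$. Then $\mathbf EG\le1/32$, and pairwise independence gives $\operatorname{Var}G\le1/b_0$.

Consider the five quantities $G$, $F_{\ell^*}$, $Y_{\ell^*}$, $Y_{\ell^*+1}$ and $Y_{\ell^*+2}$. By Chebyshev's inequality, all are within $\varepsilon/512$ of their means under full independence, except with probability at most $50\cdot512^2/(b_0\varepsilon^2)<1/4$. Assume this event.

By (2) and (3),

$$F_{\ell^*}\ge1-e^{-15/256}-\varepsilon/512>1/24.$$

For $\ell\ge\ell^*+3$ we have $F_\ell\le G<1/24$. So $\hat\ell$ is one of the three levels, and $2^{\hat\ell}<64x$.

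Now $Y_{\hat\ell}$ is within $\varepsilon/256$ of $1-\exp(-2^{-\hat\ell}|V_{\hat\ell,J}|)\le1/8$. The function $-\ln(1-y)$ is 2-Lipschitz for $y\le1/2$, so $\hat x$ is within $\varepsilon x/2$ of $|V_{\hat\ell,J}|$. By (2), that number is within $\varepsilon x/4$ of $x$. □

The remaining slack allows (1) to be evaluated to finite precision. The median of the $r$ instances fails with probability at most

$$(3/4)^{r/2}\le4^{-L}\le\delta/2.\tag{4}$$

### 3.2. *The Tiered Wave*

We describe the structure for streams of at most $2N$ items. The proof of Theorem 1 removes this restriction.

The ground set is the set of positions, numbered from 0, and a chunk is a run of $r$ positions. Each instance has a generator from Fact 1 over a field of size $2^{\Theta(d)}$. All parties hold the same seeds, so they draw the same balls.

If $t<k$, let $T$ be the least power of 2 that is at least $512t$, and let $M=T2^I$. Otherwise let $M=2$. In both cases $M=O(m)$. Set

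$$2^{\ell_0}=\max\{2rb_0,M\}=O(k),\qquad d=\max\{\ell_0,\lceil\log(64N)\rceil\}.$$

The *rank* of a 1-bit is the number of earlier 1-bits in the same stream. The counter $\mathsf{rank}$ holds the number of 1-bits seen so far. At level $\ell$ and rounded tier $i$, a party's 1-bits are divided into *groups* of

$$g_{\ell,i}=2^{\ell-i}/T$$

consecutive ranks, each starting at a multiple of $g_{\ell,i}$. This size is an integer because $2^\ell\ge M$.

Each party stores the following.

- An *exact list* of the positions of its last $2^{\ell_0}$ 1-bits.
- A *buffer* with the bits and ranks of the current chunk and the previous one.
- A *deterministic wave*. For each $0\le a\le d$, a circular array holds the positions of the last $M$ 1-bits whose ranks are odd multiples of $2^a$. The position of rank 0 is kept separately. For any power of two $g$, the position of any of the last $M$ ranks divisible by $g$ can then be looked up in constant time.
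- An *entry* for each instance and each cell $(\ell,c)$. It describes the latest ball in that cell whose position is a 1-bit of this party.

An entry has up to two fields, both initially blank.

- If there is an exact tier and $c<b_J$, a *position field* holds the position of the 1-bit.
- If there are rounded tiers, let $i(c)$ be the largest $i\le I$ with $c<b_i$. A *rank field* holds $\rho\bmod2^{\ell+2}$, where $\rho$ is the first rank of the 1-bit's group in tier $i(c)$. Since $g_{\ell,i(c)}$ divides $\rho$, this takes $\log T+i(c)+3$ bits, including a flag for blank.

The fields are packed into words and located through one table of column offsets.

*Sweeping.* Call $\mathsf{rank}-\rho$ the *age* of a rank field. Whenever $\mathsf{rank}$ becomes an odd multiple of $2^a$, the party visits the next rank field of level $\ell=\ell_0+a$, if that level exists. The visits run cyclically through all instances and columns. The visited field is blanked if its age exceeds $2^\ell$.

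*Handling a Query.* Let $x_j$ be the number of 1-bits of party $j$ in the window. Let $\ell_j$ be the least level $\ell\ge\ell_0$ such that at most one of these 1-bits has rank divisible by $2^{\ell-1}$. Binary search in the deterministic wave finds $\ell_j$ in $O(\log\log N)$ time. We have $x_j<2^{\ell_j}$.

An entry at level $\ell$ *passes* a rounded tier $i$ if the tier-$i$ group of its 1-bit starts inside the window. It passes the exact tier if its 1-bit lies inside the window. A blank field does not pass. Let $\Lambda=\lceil\log(2^{12}t/\varepsilon)\rceil$. Figure 1 gives the algorithm.

> **Party $j$, upon receiving the bit at position $p$:**
> 1. Record the bit and the value of $\mathsf{rank}$ in the buffer.
> 2. If the bit is 1, enter $p$ in the exact list and the deterministic wave, increment $\mathsf{rank}$, and make one sweep visit.
> 3. If $p\ge r$, instance $p\bmod r$ draws its ball for the previous chunk. If the ball is $(v,\ell,c)$ and the buffered bit at $v$ is 1, overwrite that instance's entry for $(\ell,c)$.
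>
> **Answering a query for a window of size $n\le N$:**
> 1. If $x_j<2^{\ell_0}$, party $j$ sends the positions of its 1-bits in the window.
> 2. Party $j$ sends $\ell_j$. For each instance, each level $\ell_j\le\ell<\ell_j+\Lambda$ with $\ell\le d$, each tier $i$ and each $c<b_i$, it sends a bit telling whether the entry passes.
> 3. If every party sent positions, the Referee returns the size of their union. Otherwise it discards the levels below $\max_j\ell_j$ and takes the OR of corresponding bits. It uses the results as the values $\chi_{\ell,c}(V_{\ell,i})$ in (1), and returns the median over the instances.

**Fig. 1.** Union Counting with tiered waves.

### 3.3. *Proof of Correctness*

**Lemma 3.** *At any level $\ell\ge\ell_j$, party $j$ can decide in constant time whether an entry passes a tier. Blanking never removes a field that would have passed at such a level.*

*Proof.* The exact tier is immediate, so consider a rounded tier.

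Level $\ell=\ell_0+a$ is visited once every $2^{a+1}$ 1-bits and has $rb_0\le2^{\ell_0-1}$ rank fields. Each field is therefore visited at least once every $2^\ell$ 1-bits. When written, a field has age at most $2r+g_{\ell,0}\le2^\ell$. So a nonblank field never has age above $2^{\ell+1}$, and $\rho$ can be recovered from its residue.

A field that was blanked had $\mathsf{rank}-\rho>2^\ell>x_j$. Its group, and every coarser group containing it, starts before the window.

For a nonblank field, round $\rho$ down to a multiple $\rho'$ of $g_{\ell,i}$. If $\mathsf{rank}-\rho'>Mg_{\ell,i}$, the group starts before the window, because $Mg_{\ell,i}\ge2^\ell>x_j$. Otherwise the deterministic wave holds the position of rank $\rho'$. □

**Lemma 4.** *The algorithm of Figure 1 has relative error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $V$ be the set of window positions at which some party has a 1. If every party sends positions, the answer is exact. Otherwise $x=|V|\ge2^{\ell_0}$. Also $\ell^*+2\le d$, and $\ell_j\le\ell^*$ for every $j$, since $2^{\ell^*-1}\ge x_j$.

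Fix an instance, and call a position *processed* if the instance has drawn the ball of its chunk. Suppose party $j$ reports level $\ell$ and the Referee keeps that level. Let $V^j_{\ell,i}$ consist of the party's processed 1-bits whose tier-$i$ group starts in the window. For the exact tier, take those that lie in the window. At all other levels, let $V^j_{\ell,i}$ be empty. Put $V_{\ell,i}=\bigcup_jV^j_{\ell,i}$. These subsets of $V$ do not depend on the balls.

Each $V^j_{\ell,i}$ is a suffix of the party's processed 1-bits. It has a ball in a cell exactly when the cell's entry passes. So the Referee's bits are indeed the values $\chi_{\ell,c}(V_{\ell,i})$.

It remains to check (2). For $\ell\ge\ell^*$, an element of $V$ can be missing from $V_{\ell,i}$ for three reasons.

- *Its group starts before the window.* This happens only in rounded tiers, and it accounts for at most $tg_{\ell,i}\le2^{\ell-i}/512$ elements.
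- *Its party has $\ell\ge\ell_j+\Lambda$.* Such a party has $x_j\le2^{\ell-\Lambda}$, so this accounts for at most $\varepsilon2^{\ell-12}$ elements.
- *It is unprocessed.* This accounts for at most $2r\le2^\ell/b_0\le\varepsilon2^{\ell-12}$ elements.

The last two counts total at most $\varepsilon2^{\ell-11}\le2^{\ell-J}/512$, which gives the first part of (2). The second part follows because tier $J$ either is exact or satisfies $2^{-J}\le\varepsilon$. Lemma 2 and (4) complete the proof. □

Combining these lemmas with an account of the resources gives the main result.

**Theorem 1.** *Let $t\ge2$, $\varepsilon\le1/2$, $\delta\le1/3$ and $k\le N$. Tiered waves give an $(\varepsilon,\delta)$-approximation scheme for Union Counting over any window of size at most $N$. Each party uses*

$$O(k\log u\log N+m\log^2N)$$

*bits, including its stored coins. On the RAM of Section 1.1, each item is processed in $O(1)$ worst case time, and a query takes $O(t(k\log(t/\varepsilon)+\log\log N))$ time.*

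*Proof.* We begin with space. There are $O(\log N)$ levels.

- The exact list, buffer and offset table take $O(k)$ words. The generators take $r\cdot w\operatorname{polylog}w=O(k)$ words.
- The deterministic wave takes $O(M\log^2N)=O(m\log^2N)$ bits.
- Rank fields exist only if $t<k$, in which case $u=t$. Since $\sum_ci(c)=\sum_{i=1}^Ib_i=O(b_0)$, they take $O(rb_0\log T)=O(k\log u)$ bits per level.
- If there is an exact tier, there are $rb_J$ position fields per level. For $L<t<k$ this is $O(kt/m)=O(m)$, and for $t\ge k$ it is $O(k)=O(m)$.

Each update step of Figure 1 touches $O(1)$ words and makes at most one call to a generator.

For longer streams, keep three copies of the structure, with starting times staggered by $N$. Each copy runs for $2N$ positions and is reset during the next $N$. Every window lies within the current run of some copy. A reset blanks $rb_0(d-\ell_0+1)\le2^d=O(N)$ entries and restarts the generators from their seeds in $O(k)=O(N)$ time. It thus costs $O(1)$ time per item. Correctness is Lemma 4, applied to the copy that covers the window.

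At a query, each party tests $O(k\Lambda)$ entries. The Referee's work is linear in the number of bits received, apart from merging $t$ sorted lists of length $O(k)$. □

## 4. Optimality of the Space Bound

The lower bound holds in a stronger model. The parties and the Referee share a random string $\omega$ at no cost. The window size is always $N$, and the Referee sees the entire state of every party. Party $j$ has at most $2^{S_j}$ states, and $S$ denotes the average of the $S_j$.

Throughout this section, $\varepsilon\le1/512$ and $k\le N^{1/4}$. Put $H=\lfloor(\log N)/8\rfloor=\Omega(\log N)$.

The median of $2a+1$ copies of a scheme fails with probability at most $(4\delta(1-\delta))^a\le\delta^{a/10}$. At the cost of a constant factor in space, we may therefore assume that the failure probability is at most $24^{-L}/100$.

### 4.1. *Twin Inputs*

Each hard input places a *layout* of fewer than $N$ bits at the end of the first $N$ positions, and is 0 elsewhere. We read the layout from newest to oldest. By appending 0's to all streams, we can make the window contain any chosen initial part of the layout and nothing else but 0's.

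The $s$ parties with the least workspace are *active*, for an $s$ chosen below. An active party's layout encodes a string $X$ over an alphabet of size $Q$. Let $\sigma_j$ be the party's state after $N$ positions. For uniform $X$, define the conditional mutual information

$$\iota_j(z)=\mathbf I(X_z;\sigma_j\mid X_{<z},\omega).$$

By the chain rule,

$$\sum_{j\text{ active}}\sum_z\iota_j(z)\le sS.\tag{5}$$

We use the familiar device of resampling an input given the state. Fix a prefix length, and draw $\omega$ and a uniform prefix $P$. Independently for each active party $j$, draw $X^j$ uniformly among the extensions of $P$. Then draw its *twin* $\tilde X^j$ uniformly among the extensions of $P$ that lead to the same state under $\omega$.

Given $(\omega,P)$, the pairs $(X^j,\tilde X^j)$ are independent. Each pair is exchangeable, and each of its members is a uniform extension of $P$. Inactive parties receive the same streams in both runs, chosen independently of everything else.

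Thus each of the two inputs is independent of $\omega$, and the Referee gives the same answer on both. Let $x$ and $\tilde x$ be the two correct answers. Call the inputs *separated* if

$$|x-\tilde x|>\varepsilon(x+\tilde x+2).$$

The extra 2 is for use in Section 5. No answer is accurate for both of two separated inputs, so

$$\Pr\{\text{separated}\}\le24^{-L}/50.\tag{6}$$

**Lemma 5.** *For every coordinate $z$ beyond the prefix,*

$$\Pr\{X^j_z=\tilde X^j_z\}\le\frac{\iota_j(z)+\log(2-1/Q)}{\log Q}.$$

*Proof.* The twin depends on $X^j$ only through $(\omega,P,\sigma_j)$, and $P$ is part of $X^j_{<z}$. Since $X^j_z$ is independent of $(\omega,X^j_{<z})$, data processing gives $\mathbf I(X^j_z;\tilde X^j_z)\le\iota_j(z)$.

Let $p$ be the probability of agreement, and let $h_2$ be the binary entropy function. Fano's inequality gives

$$\log Q-\iota_j(z)\le h_2(p)+(1-p)\log(Q-1).$$

Hence $p\log Q\le\iota_j(z)+h_2(p)+(1-p)\log(1-1/Q)$. By concavity of the logarithm, the last two terms sum to at most $\log(2-1/Q)$. □

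**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ be independent uniform signs, let $g$ be an integer with $1\le g\le n$, and let $\theta$ be real. Then $|\theta+\sum_i\xi_i|\ge\sqrt{ng}/2$ with probability at least $24^{-g}$.*

*Proof.* By symmetry, assume $\theta\ge0$. Split the signs into $g$ parts of size at least $n/(2g)$. The sum $Z$ of a part of size $a$ has $\mathbf EZ^2=a$ and $\mathbf EZ^4\le3a^2$. The Paley–Zygmund inequality and symmetry give $\Pr\{Z\ge\sqrt{a/2}\}\ge1/24$. If this occurs in every part, the total is at least $\sqrt{ng}/2$. □

### 4.2. *The Two Terms*

**Lemma 7.** $S=\Omega(m\log^2N)$.

*Proof.* Let

$$s=\min\{t,\lfloor k/4096\rfloor\},\qquad\Gamma=\sqrt{s\min\{s,L\}},\qquad A=\lfloor\Gamma/(64\varepsilon)\rfloor.$$

We have $\Gamma/\varepsilon=\min\{s/\varepsilon,\sqrt{sk}\}$. Hence $\max\{s,8\}\le A\le k/64$. Also $A=\Omega(m)$, because $s=\Omega(u)$ and $m=\min\{u/\varepsilon,\sqrt{uk}\}$. Inactive parties see only 0's.

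The layout has blocks $\beta=0,\dots,AH-1$. Let $D=\lceil\log(20s^2)\rceil$. Block $\beta$ consists of $2^{H+D}$ slots of width $W_\beta=2^{\lfloor\beta/A\rfloor}$. The total length is at most $40s^2A4^H<N$.

The string $X$ is binary and has $H+D$ bits for each block, most significant first. These bits name one slot of the block, which is filled with 1's.

Suppose $S\le AH^2/100$. There are $AH^2$ coordinates that lie among the first $H$ bits of their block. By (5), one of them, say $z$ in block $\beta$, has $\sum_j\iota_j(z)\le s/100$. Let the prefix consist of all coordinates before $z$, and write $W=W_\beta$.

The slots of block $\beta$ consistent with the prefix form a contiguous run. Let the window cover the layout up to the middle of this run. A party's slot in block $\beta$ is then in the window exactly when its bit $z$ is 0. The preceding blocks are identical for all active parties and contribute at most $2AW$. So $x,\tilde x\le3AW$, and

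$$\varepsilon(x+\tilde x+2)<8\varepsilon AW\le\Gamma W/8.$$

Let $\Delta$ be the set of active parties with $X^j_z\ne\tilde X^j_z$. By Lemma 5, the expected number of active parties outside $\Delta$ is at most $(0.01+\log\frac32)s\le0.6s$. By Markov's inequality, $|\Delta|\ge s/4$ with probability at least $0.2$.

Now consider the last $D$ bits of block $\beta$. They show that the probability that two different parties use a common slot of this block, in the same run or in different runs, is at most $2s^22^{-D}\le0.1$. So with probability at least $0.1$, we have $|\Delta|\ge s/4$ and no such collision.

This event is determined by the unordered pairs $\{X^j,\tilde X^j\}$. Condition on these pairs and on $(\omega,P)$. The orientations of the pairs in $\Delta$ are independent and uniform, so $x-\tilde x$ is $W$ times a sum of $|\Delta|$ independent signs.

Apply Lemma 6 with $g=\min\{|\Delta|,L\}$. It gives $|x-\tilde x|\ge\Gamma W/8$ with conditional probability at least $24^{-L}$. The inputs are thus separated with probability at least $24^{-L}/10$, contradicting (6). Hence $S>AH^2/100$. □

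**Lemma 8.** $S=\Omega(k\log u\log N)$.

*Proof.* Let $k'=\lfloor k/2^{16}\rfloor$, which is at least $4L$. Put

$$s=\min\{t-1,k'\},\qquad a=\lfloor k'/s\rfloor,\qquad\nu=as,\qquad Q=16s.$$

Then $2L\le k'/2\le\nu\le k/2^{16}$ and $\log Q=\Omega(\log u)$.

The layout has blocks $\beta=0,\dots,sH-1$. Block $\beta$ has $a$ rows, each with $Q$ slots of width $W_\beta=2^{\lfloor\beta/s\rfloor}$. The total length is at most $16\nu s2^H<N$. The string $X$ has one coordinate for each row, naming the slot of that row that is filled with 1's.

Suppose $S\le\nu H(\log Q)/16$. By (5), some block $\beta$ satisfies

$$\sum_j\sum_{z\text{ in }\beta}\iota_j(z)\le\nu(\log Q)/16.$$

Let the prefix consist of the coordinates of all preceding blocks. Let the window cover the layout through block $\beta$, and write $W=W_\beta$. One inactive party fills a uniformly random subset $B$ of the slots of block $\beta$. All other bits of inactive parties are 0.

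The preceding blocks contribute at most $2\nu W$, and block $\beta$ has length $16\nu W$. Hence $\varepsilon(x+\tilde x+2)\le38\varepsilon\nu W$.

Let $U$ and $\tilde U$ be the sets of slots of block $\beta$ filled by active parties in the two runs. There are $\nu$ pairs $(j,z)$ of an active party and a row of this block. Call a pair *bad* if $X^j_z=\tilde X^j_z$, or if $X^j_z$ equals $X^{j'}_z$ or $\tilde X^{j'}_z$ for some $j'\ne j$.

By Lemma 5 and the independence of different parties, the expected number of bad pairs is at most

$$\nu\Bigl(\frac1{16}+\frac1{\log Q}+\frac{2s}Q\Bigr)\le\frac{7\nu}{16}.$$

Each pair that is not bad contributes its own slot to $U\setminus\tilde U$. By Markov's inequality, $|U\triangle\tilde U|\ge\nu/2$ with probability at least $1/8$.

Condition on such $U$ and $\tilde U$. Then

$$x-\tilde x=W\bigl(|U\setminus B|-|\tilde U\setminus B|\bigr)=\frac W2\Bigl(|U|-|\tilde U|+\sum_{y\in U\triangle\tilde U}\xi_y\Bigr),$$

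where the $\xi_y$ are independent signs determined by $B$.

Lemma 6 with $g=L$ gives $|x-\tilde x|\ge W\sqrt{\nu L/32}$ with probability at least $24^{-L}$. This exceeds $38\varepsilon\nu W$, because $\nu\le k/2^{16}$ and $32\cdot38^2<2^{16}$. The inputs are separated with probability at least $24^{-L}/8$, contradicting (6). Hence $S>\nu H(\log Q)/16$. □

Lemmas 7 and 8 together give the matching lower bound.

**Theorem 2.** *Let $t\ge2$, $\varepsilon\le1/512$, $\delta\le1/3$ and $k\le N^{1/4}$. In every $(\varepsilon,\delta)$-approximation scheme for Union Counting over a window of size $N$, the workspaces of the parties average*

$$\Omega(k\log u\log N+m\log^2N)$$

*bits. This holds even if shared randomness is free and the Referee sees all the workspaces.*

## 5. Extensions

*Number of Distinct Values.* Now the items are values in $[0..R]$, with $R\le N^{O(1)}$. Let $V^j$ be the set of values in the window of party $j$. We wish to estimate the size of $V=\bigcup_jV^j$.

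We make the following changes to Section 3.

- The ground set is $[0..R]$, the chunks have size 1, and $d=O(\log N)$ is chosen so that $2^d\ge64(R+1)$ and $d\ge\ell_0$.
- Each instance computes the ball of a value from a shared random polynomial of degree less than $w$. An arriving value *hits* the cell containing its ball.
- The exact list holds the $2^{\ell_0}$ most recently seen distinct values, with their last positions.
- A position field holds the position of the last hit to its cell. For the exact tier we take $V^j_{\ell,J}=V^j$.
- Parties report all levels, and the Referee keeps them all.

This settles the case $t\ge k$, so assume $t<k$. The rounded tiers need a substitute for ranks, since a value that recurs leaves its old group.

*Segments.* Put

$$\lambda=\lceil(L+I+4)/t\rceil,\qquad n_i=2^{12}\lambda t2^i.$$

Then $n_I=O((t+L+I)2^I)=O(k)$. Increase $\ell_0$ if necessary, so that $2^{\ell_0}\ge2n_I$.

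Party $j$ stores its own random polynomial $h_j$ of degree less than $2n_I$ over $GF(2^d)$, independent of all other coins. For each level $\ell$ and rounded tier $i$, the party has $n_i$ *guide cells*. Reading field elements as integers, a value $v$ hits guide cell $c<n_i$ if $h_j(v)\equiv c\pmod{2^\ell}$.

For each pair $(\ell,i)$, the party partitions the positions seen so far into intervals called *segments*, and stores their starting positions. Each guide cell stores the index of the segment containing its last hit. So does each cell $(\ell,c)$ with $c<b_i$, in every instance. The *weight* of a segment is the number of guide cells pointing to it.

When an item arrives, the party appends a new one-position segment and updates the cells that are hit. Then, while two adjacent segments have total weight at most $\lambda$, it merges them and renumbers the indices. Every segment therefore has weight at most $\lambda$, and there are at most $2n_i/\lambda+2=O(t2^i)$ segments.

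Let $V^j_{\ell,i}$ consist of the values whose last occurrence at party $j$ lies in a segment that starts inside the window. This set is independent of the balls. It has a ball in a cell exactly when the cell points to such a segment. The Referee can thus compute (1) for the sets $V_{\ell,i}=\bigcup_jV^j_{\ell,i}$.

**Lemma 9.** *If $|V|\ge2^{\ell_0}$, then (2) holds with probability at least $1-\delta/2$ over the choice of the $h_j$.*

*Proof.* Fix one of the three levels $\ell$ and a rounded tier $i$. Order $V^j$ by last occurrence. Call $v\in V^j$ a *witness* if it hits a guide cell that no newer value of $V^j$ hits.

The values of $V^j\setminus V^j_{\ell,i}$ are the oldest ones in this order, and their last occurrences lie in a single segment. They therefore include at most $\lambda$ witnesses. Let $G_j$ be the length of the longest run of oldest values that includes at most $\lambda$ witnesses. Then $|V\setminus V_{\ell,i}|\le\sum_jG_j$.

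First suppose that the $h_j$ are fully random. A value hits some guide cell with probability $p=n_i2^{-\ell}$, and $p|V^j|\le n_i/8$. The probability that $n_i/2$ or more values of $V^j$ hit guide cells is at most $(e/4)^{n_i/2}\le2^{-2\lambda t}$. Call this event an *overflow*.

Expose the values from newest to oldest. Before each one, designate $n_i/2$ guide cells, choosing cells not yet hit whenever enough remain. *Mark* the value if it hits a designated cell. The marks are independent, each with probability $p/2$. Without an overflow, every marked value is a witness.

Read the marks of each party from the oldest value, extending the sequence by further independent trials if needed. Without overflows, $\sum_jG_j$ is at most the total waiting time for $\lambda+1$ marks at each party. This total is distributed as the waiting time for $t(\lambda+1)\le2\lambda t$ successes.

The expected number of successes in $2^{\ell-i}/256$ trials is $8\lambda t$. By the Chernoff bound, the waiting time exceeds $2^{\ell-i}/256$ with probability at most $e^{-9\lambda t/4}\le2^{-\lambda t}$.

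The variable $G_j$ depends only on which values of $V^j$ hit which guide cells. By Lemma 1 with $\mu=n_i/8$, using the polynomial $h_j$ changes the law of this data by at most $2^{-2n_I}\le2^{-2\lambda t}$ for each party. Altogether,

$$\Pr\{|V\setminus V_{\ell,i}|>2^{\ell-i}/256\}\le2^{-\lambda t}+2t\,2^{-2\lambda t}\le2\cdot2^{-\lambda t}.$$

Summing over three levels and $I+1\le2^I$ tiers gives at most $6\cdot2^{-L-4}\le\delta/2$. The second part of (2) follows because tier $J$ either is exact or satisfies $2^{-J}\le\varepsilon$. □

**Theorem 3.** *Let $t\ge2$, $\varepsilon\le1/2$, $\delta\le1/3$, $k\le N$ and $R\le N^{O(1)}$. There is an $(\varepsilon,\delta)$-approximation scheme for the number of distinct values in any window of size at most $N$ on $t$ distributed streams. It uses $O(S^*)$ bits per party, including stored coins, and time polynomial in $k$ and $\log N$ per item. If also $\varepsilon\le1/512$, $k\le N^{1/4}$ and $R\ge N$, then every scheme needs $\Omega(S^*)$ bits per party on average.*

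*Proof.* If every party has fewer than $2^{\ell_0}$ values in its window, the exact lists give the answer. Otherwise, correctness follows from Lemma 9, Lemma 2 and (4). Long streams are handled as in Theorem 1.

The polynomials and the exact list take $O(k)$ words. At each level, the remaining space is as follows.

- The position fields and the segment starts take $O(m)$ words.
- The segment indices of the instances take $r\sum_{i\le I}b_i\cdot O(\log t+i)=O(k\log t)$ bits.
- The guide cells take $O((t+L+I)2^I(\log t+I))$ bits. Since $t2^I=O(m)$ and $2^I\le2/\varepsilon$, this is $O(m\log N+k\log t)$.

The segments and guide cells exist only when $t<k$, where $t=u$. Summing over the $O(\log N)$ levels gives $O(S^*)$ bits. Weights are computed by scanning, and indices are renumbered in place.

For the lower bound, take the inputs of Section 4. Replace a 1 at the $p$th position by the value $p\in[1..N]$, and replace every 0 by the value 0. Each queried window contains an appended 0, so the two correct answers become $x+1$ and $\tilde x+1$. Our definition of separated inputs allows for this shift. Hence (6) still holds, and Lemmas 7 and 8 apply unchanged. □

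We leave open whether distinct values can be counted in this space with constant time per item.
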